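# How Slowly Can the Domains of Model RB Grow under Limited Independence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xu and Zhou proved, under a condition on the tightness $p$, that Model RB with arity $k$ and domain size $d=n^\alpha$ has an exact phase transition when $\alpha>1/(2k-1)$. Their proof uses only the probabilities that one or two given tuples are forbidden. We study all versions of the model whose random relations agree with those of Model RB on every $\ell$ tuples. Fix $k,\ell\ge2$ and $0<p<1$, and put $s=\lfloor\ell/2\rfloor$ and $\kappa=\lceil1/p\rceil ks-\lceil s/2\rceil$. If $\alpha>1/\kappa$, every such model has an exact phase transition at the first moment bound. If $\alpha\le1/\kappa$, $d$ is a multiple of $\lceil1/p\rceil$, and either $p\ge1/2$ or $\ell\le5$, then some such model is unsatisfiable with high probability at every fixed positive density. For the remaining $p$ and $\ell$ we determine the critical exponent within a factor $12/11$. In particular, $1/(2k-1)$ is the best exponent obtainable from pairwise information exactly when $p\ge1/2$.

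## 1 Introduction

For most random constraint satisfaction problems (CSPs), the expected number of solutions gives only an upper bound on the satisfiability threshold. Model RB, introduced by Xu and Li [15], is a model with growing domains in which this bound is exact. The growth of the domains removes an obstruction found in earlier models by Achlioptas et al. [1], namely a variable that is left with no admissible value.

How much growth is needed has been studied several times. For binary models, Frieze and Molloy [8] determined the growth required for a nontrivial threshold. For the exact threshold with domain size $n^\alpha$ and arity $k$, Xu and Li required $\alpha>1/k$. Liu, Xu and Zhou [10] improved this to $\alpha>1/(2k-1)$. Both results also restrict the tightness. The authors of [10] showed that their second moment bound becomes trivial when either hypothesis is dropped, and asked whether slower growth is possible.

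The failure of one inequality leaves open whether a better argument could succeed with the same information. In this paper we settle that question, and study its analogue for higher moments. We keep the random constraint hypergraph, but require the relations to look uniform only on every $\ell$ tuples. We prove the exact phase transition above an explicit exponent. We also construct models in which the transition disappears, and the two bounds match if $p\ge1/2$ or $\ell\le5$.

The two hypotheses of [10] turn out to be of different kinds. The tightness condition is unnecessary even for $\ell=2$. The condition $\alpha>1/(2k-1)$ is necessary for $\ell\in\{2,3\}$ and $p\ge1/2$, and can be weakened in every other case. With uniformly random relations, neither hypothesis is needed.

Limited independence has been studied for random graphs by Alon and Nussboim [4], and for Boolean functions by Benjamini, Gurel-Gurevich and Peled [5]. Caragiannis, Gravin and Jiang [6] considered 3-SAT with limited independence *between* clauses. Our constraints are mutually independent, and the dependence lies *inside* each relation. Peled, Yadin and Yehudayoff [12] found how much probability bits with limited independence can put on one prescribed outcome. Our constructions need polynomially many prescribed events to have probability of the largest possible order simultaneously.

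On the satisfiable side we use a polymer expansion [9], an induction in the style of Dobrushin [7], and the orthogonality of subgraph terms, as in Aizenman, Lebowitz and Ruelle [2]. Some small polymers have large weights, and an inequality for coverings by events shows when these are harmless. The constructions use linear programming duality as in [5, 12], an argument of O'Donnell and Zhao [11], Gaussian quadrature, and the dual BCH sample space [3].

## 2 Background and Motivations

Fix an integer $k\ge2$ and real numbers $\alpha,r>0$ and $0<p<1$. There are $n$ variables with domain $[d]$, where $d=\Theta(n^\alpha)$. Write
$$N=d^k,\qquad M=d^{k-1},\qquad q=\lfloor pN\rfloor,\qquad \tau=\frac1{1-p},\qquad r_{cr}=\frac1{\ln\tau}.$$
An *ensemble* is a probability distribution $\mu$, one for each $d$, on the $q$-element subsets of $[d]^k$. It generates an instance with $t$ constraints in two steps. Unless stated otherwise, $t=\lfloor rn\ln d\rfloor$, and we call $r$ the density.

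*Step 1.* Each constraint $e$ independently receives a *scope*, which is a uniformly random ordered list of $k$ distinct variables.

*Step 2.* Each constraint $e$ independently receives a set $F_e$ of forbidden tuples with law $\mu$.

Let $X$ count the assignments that use no forbidden tuple. The uniform ensemble $\mu_0$ gives Model RB. We write "whp" for "with probability tending to one".

**Theorem 2.1** (Liu, Xu and Zhou [10]). *In Model RB, suppose that $(2k-1)\alpha>1$ and $k\ge\tau\ln\tau/(\tau-1)$. Then $\Pr[X>0]\to1$ for $r<r_{cr}$, and $\Pr[X>0]\to0$ for $r>r_{cr}$.*

An ensemble has *strength $\ell$* if $\mu(S\subseteq F)=\mu_0(S\subseteq F)$ for every set $S$ of at most $\ell$ tuples. Equivalently, every polynomial of degree at most $\ell$ in the indicators $1_F(x)$ has the same mean under $\mu$ and $\mu_0$. A random block of an $\ell$-design with block size $q$ is an example.

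Under such an ensemble, and for any fixed scopes, any $\ell$ assignments are simultaneously solutions with the same probability as in Model RB. So the first $\ell$ moments of $X$ are unchanged. This remains true after conditioning on the hypergraph, or weighting assignments in a way that depends on it. Any proof that uses only these probabilities therefore applies to every ensemble of strength $\ell$. The proof of Theorem 2.1 is of this kind, with $\ell=2$.

**Example 2.2.** Let $p=1/2$ and $d=2^a$, and let $F$ be a uniformly random affine hyperplane of $[d]^k=\mathbb F_2^{ak}$. The affine group is 3-transitive, so this ensemble has strength 3. Among the $2(N-1)$ hyperplanes there are $d-1$ complementary pairs that involve only the first variable. Two constraints with the same first variable thus contradict each other with probability at least of order $d/N^2=d^{-(2k-1)}$. There are about $n\ln^2d$ such pairs of constraints. The calculation in Section 5 shows that the instance is whp unsatisfiable for every $r>0$ when $(2k-1)\alpha\le1$.

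The example raises the question of the critical exponent for general tightness and strength.

## 3 Main Results

Fix $\ell\ge2$, and put
$$s=\lfloor\ell/2\rfloor,\qquad j=\lceil1/p\rceil,\qquad \kappa=jks-\lceil s/2\rceil,\qquad 
\kappa'=\begin{cases}\kappa&\text{if }p\ge1/2,\\ jks-1&\text{if }p<1/2.\end{cases}$$

**Theorem 3.1.** *If $\kappa\alpha>1$, then for every ensemble of strength $\ell$,*
$$\lim_{n\to\infty}\Pr[X>0]=\begin{cases}1&\text{if }r<r_{cr},\\0&\text{if }r>r_{cr}.\end{cases}\tag{1}$$

**Theorem 3.2.** *Let $d$ be a multiple of $j$. There is an ensemble of strength $\ell$ for which $\Pr[X>0]\to0$ whenever*
$$t\big/\big(n^{1-1/j}d^{\kappa'/j}\big)\to\infty .$$
*In particular, if $\kappa'\alpha\le1$, this ensemble is whp unsatisfiable at every fixed density $r>0$.*

Since $\kappa'=\kappa$ also when $\ell\le5$, the two theorems give a characterization.

**Corollary 3.3.** *Suppose that $p\ge1/2$ or $\ell\le5$, and that $d$ is a multiple of $j$. Then (1) holds for every ensemble of strength $\ell$ if and only if $\alpha>1/\kappa$.*

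In the remaining cases, $\kappa'-\kappa\le(s-1)/2$ and $\kappa'\ge6s-1$, so $\kappa'/\kappa<12/11$. For binary constraints the critical values of $\alpha$ are as follows.

| tightness | $\ell=2,3$ | $\ell=4,5$ | $\ell=6,7$ | $\ell=8,9$ |
|---|---|---|---|---|
| $1/2\le p<1$ | $1/3$ | $1/7$ | $1/10$ | $1/14$ |
| $1/3\le p<1/2$ | $1/5$ | $1/11$ | in $[1/17,1/16]$ | in $[1/23,1/22]$ |
| $1/4\le p<1/3$ | $1/7$ | $1/15$ | in $[1/23,1/22]$ | in $[1/31,1/30]$ |

For $\ell=2$ the critical exponent is $1/(k\lceil1/p\rceil-1)$. When $p\ge1/2$ it is the exponent of Theorem 2.1. When $p<1/2$ it is smaller, so pairwise information forces satisfiability in a range where $\mathbb E[X]^2/\mathbb E[X^2]\to0$ by [10, Claim 5.2].

The uniform ensemble has every strength, and $\kappa\to\infty$ as $\ell\to\infty$. Hence Theorem 3.1 also gives (1) for Model RB itself, for all fixed $\alpha>0$ and $0<p<1$.

## 4 Some Lemmas

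Lemmas 4.1–4.8 lead to Theorem 3.1, and Lemmas 4.9–4.12 lead to Theorem 3.2. Throughout, $n$ is large. Constants may depend on the fixed parameters, but not on $n$ or the ensemble.

Fix an ensemble of strength $\ell$. Put $\bar p=q/N$ and $\theta=\bar p/(1-\bar p)$, so that $\bar p\le p$ and $\bar p\to p$. To a forbidden set $F$ associate the function
$$f=\frac{\bar p-1_F}{1-\bar p}.$$
It has mean zero on $[d]^k$ and satisfies $|f|\le\tau$. Moreover, $1+f$ vanishes exactly on $F$. For $i\in[k]$, let $\bar f_i(a)$ be the mean of $f$ over the $M$ tuples with $x_i=a$, and let $Y_i=d^{-1}\sum_a\bar f_i(a)^2$.

**Lemma 4.1.** *(a) Uniformly in $\varepsilon>0$ and in deterministic $g:[d]^k\to[-1,1]$,*
$$\Pr\Big[\Big|\frac1N\sum_xf(x)g(x)\Big|\ge\varepsilon\Big]=O\big((\varepsilon^2N)^{-s}\big).$$
*(b) For fixed $\varepsilon>0$, we have $\Pr[Y_i\ge\varepsilon]=O(M^{-s}d^{-\lfloor s/2\rfloor})$.*

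*Proof.* First work under $\mu_0$. The indicators are then independent Bernoulli$(\bar p)$ variables conditioned to have sum $q$. On a set of at most $2N/3$ tuples, this conditioning multiplies the probability of any pattern by at most
$$\max_{N'\ge N/3}\ \max_b\ \frac{\Pr[\mathrm{Bin}(N',\bar p)=b]}{\Pr[\mathrm{Bin}(N,\bar p)=q]}=O(1).$$
Split each of the sums $\sum_xf(x)g(x)$ and $\sum_a(M\bar f_i(a)^2-\theta)$ into two nearly equal halves. Without the conditioning, the summands in each half are independent and centred, and have bounded moments of every fixed order. A sum of $m$ such variables has $L^b$ norm $O(\sqrt m)$ for fixed $b$. Hence, under $\mu_0$,
$$\Big\|\sum_xf(x)g(x)\Big\|_b=O(\sqrt N),\qquad \|MY_i-\theta\|_b=O(d^{-1/2}).$$

Let $h=\lfloor s/2\rfloor$. The nonnegative polynomials
$$\Big(\sum_xf(x)g(x)\Big)^{2s}\quad\text{and}\quad (MY_i)^{s-2h}(MY_i-\theta)^{2h}$$
therefore have means $O(N^s)$ and $O(d^{-h})$. Their degrees are at most $2s$, so the same holds under $\mu$. The second polynomial is at least $(\varepsilon M/2)^s$ when $Y_i\ge\varepsilon$. Markov's inequality gives both claims. ∎

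Write $\langle\cdot\rangle$ for the average over $\sigma\in[d]^n$, and $\sigma_e$ for the restriction of $\sigma$ to the scope of $e$. For a set $S$ of constraints, let $V(S)$ be its set of variables, and put
$$z(S)=\Big\langle\prod_{e\in S}f_e(\sigma_e)\Big\rangle .$$
Connectivity of $S$ refers to shared variables. We call $S$ a *tree* if it can be ordered so that each constraint after the first shares exactly one variable with the union of its predecessors. A connected $S$ has at most $(k-1)|S|+1$ variables, with equality exactly for trees.

A sequence of sets is *triangular* if each set has an element belonging to none of the earlier sets.

**Lemma 4.2.** *Fix the scopes. Let $S_1,\dots,S_h$ be a triangular sequence of sets of constraints, with $h$ and all $|S_i|$ bounded. Let $\mathcal E$ be the event that $|z(S_i)|\ge\varepsilon$ for all $i$.*

*(a) $\Pr[\mathcal E]=O((\varepsilon^2N)^{-sh})$, uniformly in $\varepsilon>0$.*

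*(b) If $\varepsilon$ is fixed and $S_1$ is contained in a tree, then $\Pr[\mathcal E]=O(M^{-s}d^{-\lfloor s/2\rfloor}N^{-sh})$.*

*Proof.* Choose $e_i\in S_i$ outside the earlier sets. Reveal the relations of $S_1,S_2,\dots$ in turn, with $e_i$ last at stage $i$. Just before $e_i$ is revealed, we have $z(S_i)=N^{-1}\sum_xf_{e_i}(x)g(x)$, where $g$ is known and bounded by a constant. Applying Lemma 4.1(a) at each stage proves (a).

For (b) we may assume $|S_1|\ge2$, because $z$ vanishes on singletons. Let $e_0$ be the last member of $S_1$ in the ordering of the tree. It shares at most one variable with the rest of $S_1$. Averaging over its other variables and using Cauchy–Schwarz gives $|z(S_1)|=O(\max_i\sqrt{Y_i})$, where the $Y_i$ belong to $e_0$.

So $\mathcal E$ requires an event of probability $O(M^{-s}d^{-\lfloor s/2\rfloor})$ that depends only on $F_{e_0}$. Reveal this relation first, choose $e_1\ne e_0$, and proceed as in (a). ∎

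The next inequality is the source of the factor $\lceil1/p\rceil$ in $\kappa$.

**Lemma 4.3.** *Let $A_1,\dots,A_m$ be events of probability $p$. Call a nonempty set $S\subseteq[m]$ correlated if $\mathbb E\prod_{i\in S}(1_{A_i}-p)\ne0$. If $h\ge1$ and there is no triangular sequence of $h$ correlated sets, then*
$$\Pr[\text{no }A_i\text{ occurs}]\ge(1-hp)(1-p)^{m-h}.$$

*Proof.* We use induction on $h$. A family containing no correlated set is independent, and then the claim follows from $(1-p)^h\ge1-hp$. This covers $h=1$.

Otherwise, relabel so that $1$ belongs to a correlated set. That set can be appended to any triangular sequence inside $\{2,\dots,m\}$. The induction hypothesis therefore gives
$$\Pr[\text{none of }A_2,\dots,A_m\text{ occurs}]\ge(1-(h-1)p)(1-p)^{m-h}.\tag{2}$$
Delete from $[m]$ every index that is the maximum of a correlated set. Sets with increasing maxima form a triangular sequence, so at most $h-1$ indices are deleted. The index $1$ survives, since no singleton is correlated. The surviving indices contain no correlated set, so their events are independent. Hence
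$$\Pr[A_1\text{ occurs and none of }A_2,\dots,A_m\text{ occurs}]\le p(1-p)^{m-h}.$$
Subtract this from (2). ∎

Let $\operatorname{sat}(T)$ be the fraction of assignments satisfying every constraint in $T$.

**Lemma 4.4.** *For every fixed $L$ there is $\zeta\in(0,1)$ with the following property. For any fixed scopes and any set $T$ of at most $L$ constraints,*
$$\Pr[\operatorname{sat}(T)<\zeta]=O(N^{-1}).$$
*If $T$ is a tree, this probability is $O(d^{-\kappa})$.*

*Proof.* Consider a law on $\{0,1\}^m$, with $m\le L$, whose coordinate means are within $\zeta$ of $p$ and whose mass at the zero vector is less than $\zeta$. We claim that, for small enough $\zeta$, it has a triangular sequence of $j-1$ sets whose centred product moments all have absolute value at least $\zeta$.

If not, take a convergent sequence of counterexamples with $\zeta\to0$. The limit has coordinate means $p$ and no mass at zero. Since $(j-1)p<1$, Lemma 4.3 gives a triangular sequence of $j-1$ correlated sets for the limit. By continuity this contradicts the choice of the sequence.

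Apply the claim to the indicators of $\sigma_e\in F_e$, $e\in T$, with $\sigma$ uniform. If $\operatorname{sat}(T)<\zeta$, we obtain a triangular sequence $S_1,\dots,S_{j-1}\subseteq T$ with all $|z(S_i)|\ge\zeta$. There are boundedly many possible sequences. Lemma 4.2 gives both bounds, because
$$(k-1)s+\lfloor s/2\rfloor+(j-1)ks=\kappa.\qquad∎$$

In Lemmas 4.5–4.8 we assume $\kappa\alpha>1$ and $r<r_{cr}$, and we fix $r'\in(r,r_{cr})$. For $W\subseteq[n]$, let $\mathcal C(W)$ be the set of constraints whose scopes lie in $W$.

**Lemma 4.5.** *For every fixed $L$, the scopes whp have the following properties.*

*(a) Every variable occurs in at most $\ln^2n$ constraints.*

*(b) $|\mathcal C(U)|\le r'|U|\ln d$ for all $U\subseteq[n]$.*

*(c) $|\mathcal C(U)|\le|U|$ whenever $|U|\le L$.*

*(d) At most $\ln^{L+1}n$ connected sets of at most $L$ constraints are not trees.*

*Proof.* The degrees are binomial with mean $O(\ln n)$, which gives (a).

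For (b), let $|U|=u\ge1$ and $y=r'n/(ru)\ge r'/r>1$. The binomial variable $|\mathcal C(U)|$ has mean at most $t(u/n)^2\le r'u\ln d/y$. By Chernoff's inequality, $U$ violates (b) with probability at most
$$\exp\{-r'u\ln d\,(\ln y-1+1/y)\}\le(en/u)^{-cu\ln d}$$
for a constant $c>0$. There are at most $(en/u)^u$ sets of size $u$, so the union bound tends to zero.

For fixed $m$ and $v$, the expected number of sets of $m$ constraints on exactly $v$ variables is
$$O(t^mn^{v-km}).\tag{3}$$
This is $o(1)$ if $v<m$, and it is $O(\ln^mn)$ if $v\le(k-1)m$. Markov's inequality gives (c) and (d). ∎

A *polymer* is a set $U=V(S)$ with $S$ nonempty and connected. Its weight is
$$\varphi(U)=\sum_{S\text{ connected},\ V(S)=U}z(S).$$
The function $z$ is multiplicative over connected components. Expanding the product therefore gives
$$Z(W):=\Big\langle\prod_{e\in\mathcal C(W)}(1+f_e(\sigma_e))\Big\rangle=\sum_{\mathcal U}\prod_{U\in\mathcal U}\varphi(U),\tag{4}$$
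where $\mathcal U$ ranges over families of disjoint polymers in $W$. Note that
$$\operatorname{sat}(\mathcal C(W))\le Z(W)\le\tau^{|\mathcal C(W)|},$$
and that $X>0$ exactly when $Z([n])>0$.

Put $D=k^2\ln^4n$. Under Lemma 4.5(a), a given variable lies in at most $D^u$ polymers of size $u$, since each is determined by a walk around a spanning tree.

**Lemma 4.6.** *There is $\delta>0$ such that, for any fixed scopes satisfying Lemma 4.5(b), every polymer has $\mathbb E[\varphi(U)^2]\le d^{-\delta|U|}$.*

*Proof.* The matrix $\Gamma=(\mathbb E[f(x)f(y)])_{x,y}$ has diagonal entries $\theta$, equal off-diagonal entries, and zero row sums. Its eigenvalues are thus $0$ and $\theta'=\theta N/(N-1)$.

Let $\rho$ be the probability vector of $(\sigma_e)_{e\in S}$, which is uniform on $d^{|V(S)|}$ points. Then
$$\mathbb E[z(S)^2]=\rho^{\mathsf T}\Gamma^{\otimes|S|}\rho\le(\theta')^{|S|}d^{-|V(S)|}.$$
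Also $\mathbb E[z(S)z(S')]=0$ for $S\ne S'$, since the relations are independent and $\mathbb Ef(x)=0$. Hence
$$\mathbb E[\varphi(U)^2]\le(1+\theta')^{|\mathcal C(U)|}d^{-|U|}.$$
Finally, $1+\theta'\to\tau$ and $r'\ln\tau<1$. ∎

Put $\lambda=\ln^{-5}n$, and call a polymer *heavy* if $|\varphi(U)|>\lambda^{|U|}$. Take the finest partition of $[n]$ in which every heavy polymer lies inside one class. Its classes are called *blocks*.

**Lemma 4.7.** *There are constants $L$ and $\zeta\in(0,1)$ such that whp every block $B$ satisfies $|B|\le L$, $|\mathcal C(B)|\le L$ and $Z(B)\ge\zeta$.*

*Proof.* Choose integers $L_0>1/(\alpha\delta)$ and $h>1/(k\alpha)$, and put $L=hL_0$. Fix scopes satisfying Lemma 4.5. By Lemma 4.6, the expected number of heavy polymers of size greater than $L_0$ is at most
$$n\sum_{u>L_0}(D\lambda^{-2}d^{-\delta})^u=o(1).$$
A heavy polymer of size at most $L_0$ contains at most $L_0$ constraints. It therefore equals $V(S)$ for some connected $S$ with $|S|\le L_0$ and $|z(S)|\ge(\lambda/2)^{L_0}$.

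Suppose that all heavy polymers have size at most $L_0$, but some block has more than $L$ variables. We can then choose $h$ heavy polymers such that each after the first meets the union of its predecessors without being contained in it. The corresponding sets $S_1,\dots,S_h$ form a triangular sequence with connected union.

By the degree bound there are $n(\ln n)^{O(1)}$ such sequences. By Lemma 4.2(a), each has the required values of $z$ with probability at most $(\ln n)^{O(1)}N^{-h}$. So whp every block has $|B|\le L$, and then $|\mathcal C(B)|\le L$.

A singleton block has $Z(B)=1$. For every other block, $\mathcal C(B)$ is connected. Take $\zeta$ from Lemma 4.4. The probability that some connected set $T$ of at most $L$ constraints has $\operatorname{sat}(T)<\zeta$ is at most
$$n(\ln n)^{O(1)}d^{-\kappa}+O(N^{-1}\ln^{L+1}n)=o(1).\qquad∎$$

**Lemma 4.8.** *If Lemma 4.5(a) and the conclusions of Lemma 4.7 hold, and $n$ is large, then $Z([n])>0$.*

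*Proof.* For $W\subseteq[n]$, let $W^\circ$ be the union of the blocks contained in $W$. Let $\pi(W)$ be the number of blocks that $W$ meets but does not contain. Put $A=2\tau^L$. We prove the following two statements by induction on $|W|$.

(i) If $W$ is a union of blocks and $B$ is one of them, then $Z(W)\ge(\zeta/2)Z(W\setminus B)$.

(ii) $Z(W)\le A^{\pi(W)}Z(W^\circ)$.

Both hold for the empty set. Let $B$ be a block meeting $W$, and put $B'=W\cap B$ and $W'=W\setminus B$. Separating the polymers in (4) that meet both parts gives
$$Z(W)=\sum_{\mathcal U}Z(B'\setminus R)\,Z(W'\setminus R)\prod_{U\in\mathcal U}\varphi(U),\qquad R=\bigcup_{U\in\mathcal U}U.$$
Here $\mathcal U$ ranges over families of disjoint polymers in $W$, each meeting both $B'$ and $W'$. None of these polymers is heavy.

We have $Z(B'\setminus R)\le\tau^L$. Removing $R$ affects at most $|R|$ blocks, so the induction hypotheses give
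$$Z(W'\setminus R)\le A^{\pi(W')}(2A/\zeta)^{|R|}Z((W')^\circ).$$
Summing over the nonempty families, we obtain
$$|Z(W)-Z(B')Z(W')|\le\varepsilon_nA^{\pi(W')}Z((W')^\circ),\tag{5}$$
where
$$\varepsilon_n=\tau^L\Big(\exp\Big\{L\sum_{u\ge2}(2AD\lambda/\zeta)^u\Big\}-1\Big)\to0 .$$

In case (i) we have $B'=B$ and $\pi(W')=0$, so (5) gives $Z(W)\ge(\zeta-\varepsilon_n)Z(W')$.

Statement (ii) is trivial if $\pi(W)=0$. Otherwise choose $B$ not contained in $W$. Then $(W')^\circ=W^\circ$, and (5) together with (ii) for $W'$ gives
$$Z(W)\le(\tau^L+\varepsilon_n)A^{\pi(W)-1}Z(W^\circ).$$
This completes the induction. Iterating (i) yields $Z([n])\ge(\zeta/2)^n$. ∎

We now turn to the constructions, and assume that $j$ divides $d$. Let $\mathcal G_m$ be the set of multilinear polynomials of degree at most $\ell$ that are nonnegative on $\{\pm1\}^m$, and hence on $[-1,1]^m$. Write $G_i$ for the homogeneous part of $G$ of degree $i$. We use two known facts.

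The first is Farkas' lemma. Suppose that a linear functional on a space of real functions on a finite set is nonnegative on the nonnegative members of the space. Then it is integration against a nonnegative measure.

The second is a consequence of hypercontractivity [11, Lemma 2.1]. The coefficient vector of any $G\in\mathcal G_m$ has Euclidean norm at most $e^\ell G(0)$. By Cauchy–Schwarz,
$$|G_i(w)|\le e^\ell m^{i/2}G(0)\qquad\text{for }w\in[-1,1]^m.\tag{6}$$
The next lemma follows the proof of [11, Theorem 1.1]. Put $\varepsilon_0=e^{-\ell}2^{-\ell-1}$.

**Lemma 4.9.** *If real numbers $a_1,\dots,a_\ell$ satisfy $|a_i|\le\varepsilon_0m^{-i/2}$, then there is a random vector $\eta\in\{\pm1/2\}^m$ with $\mathbb E\prod_{x\in S}\eta_x=a_{|S|}$ whenever $1\le|S|\le\ell$.*

*Proof.* By (6), the functional $G\mapsto G(0)+\sum_{i=1}^\ell2^ia_iG_i(1,\dots,1)$ is nonnegative on $\mathcal G_m$. It maps $1$ to $1$, so it is the expectation under a probability law on $\{\pm1\}^m$. Divide a sample from this law by two. ∎

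For $A\subseteq[d]$ of size $d/j$, define $u_A\in[-1,1]^N$ by $u_A(x)=1_A(x_1)-1/j$. Let $\nu_A$ be the uniform law on the $q$-element sets containing $A\times[d]^{k-1}$. Such sets exist because $N/j\le q$. A constraint drawn from $\nu_A$ excludes all values in $A$ for its first variable.

Suppose that for each large $d$ we have a list of $K$ partitions $(A_{v,1},\dots,A_{v,j})$, $v\in[K]$, of $[d]$ into equal parts. Repetitions are allowed. Call the list *admissible* if, for a constant $C$,
$$\sum_{v=1}^KG(y\,u_{A_{v,i}})\le CN^sG(0)\qquad\text{for all }G\in\mathcal G_N,\ |y|\le1,\ i\in[j].\tag{7}$$
Replacing $G(w)$ by $G(w)+G(-w)$ shows that it suffices to check (7) for even $G$. Such a polynomial has degree at most $2s$.

**Lemma 4.10.** *For every admissible list there are a constant $c>0$ and an ensemble $\mu$ of strength $\ell$ such that*
$$\mu\ge cN^{-s}\sum_{v,i}\nu_{A_{v,i}}.$$

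*Proof.* Let $P$ be a polynomial of degree at most $\ell$ in the indicators $1_F(x)$, nonnegative on all $q$-element sets. It suffices to prove that, for a constant $c>0$ independent of $P$,
$$\mathbb E_{\mu_0}P-cN^{-s}\sum_{v,i}\mathbb E_{\nu_{A_{v,i}}}P\ge0.\tag{8}$$
Indeed, Farkas' lemma then represents the left side by a nonnegative measure. Adding $cN^{-s}\sum\nu_{A_{v,i}}$ to that measure gives $\mu$.

We first turn $P$ into a member of $\mathcal G_N$. Draw $F$ from $\mu_0$, and independently draw a uniformly random matching of the tuples into $\lfloor N/2\rfloor$ pairs. Call a pair *split* if exactly one of its members lies in $F$. Given $w\in[-1,1]^N$, independently choose the forbidden member of each split pair $\{x,x'\}$ again, taking $x$ with probability $1/2+(w_x-w_{x'})/4$. Call the resulting set $F_w$, and put $G(w)=\mathbb EP(F_w)$.

Given $F$ and the matching, the expectation of a product of $i$ distinct indicators is either zero or a product of at most $i$ affine functions on disjoint pairs of coordinates. Thus $G\in\mathcal G_N$. At $w=0$ the procedure preserves the uniform law, so $G(0)=\mathbb E_{\mu_0}P$.

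Now fix $A$ of size $d/j$, and put $S=A\times[d]^{k-1}$. Let $F$ be uniform subject to $|F\cap S|=a$. It contains $b$ given tuples of $S$ and $b'$ given tuples outside $S$ with probability
$$\frac{(a)_b\,(q-a)_{b'}}{(|S|)_b\,(N-|S|)_{b'}},$$
where $(a)_b$ is a falling factorial. So the conditional mean of $P$ is $R(a/|S|)$ for a polynomial $R$ of degree at most $\ell$. In particular, $R(1)=\mathbb E_{\nu_A}P$.

The law of $F_{yu_A}$ is invariant under the permutations of tuples that preserve $S$. Hence
$$G(yu_A)=\mathbb ER(\xi_y),\qquad\text{where }\xi_y=|F_{yu_A}\cap S|/|S|.$$
The law of $\xi_y$ depends on neither $A$ nor $P$. Whp, the number of split pairs joining $S$ to its complement is $(2p(1-p)(1-1/j)+o(1))|S|$. In each of them, the member in $S$ is chosen with probability $1/2+y/4$. Therefore, in probability,
$$\xi_y\to p+\tfrac12p(1-p)(1-1/j)\,y .$$

On polynomials of degree at most $\ell$, the linear map $R\mapsto(\mathbb ER(\xi_{m/\ell}))_{m=0}^{\ell}$ thus converges to evaluation at $\ell+1$ distinct points. The limit is invertible, so the inverses are bounded for large $d$. Since $G$ is nonnegative, it follows that
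$$\mathbb E_{\nu_A}P=R(1)\le C'\sum_{m=0}^{\ell}G\big((m/\ell)u_A\big).$$
Summing over the list and applying (7) proves (8). ∎

**Lemma 4.11.** *There is an admissible list with $K=d/j$.*

*Proof.* Identify $[d]$ with $[K]\times\mathbb Z_j$. Choose independent uniform $c_{vb}\in\mathbb Z_j$, and put $A_{v,i}=\{(b,c_{vb}+i):b\in[K]\}$.

For each $i$, the $d\times K$ matrix with columns $1_{A_{v,i}}-1/j$ consists of $j$ square submatrices, each with independent centred entries in $[-1,1]$. Such a $K\times K$ matrix whp has operator norm $O(\sqrt K)$ [14, Theorem 4.4.5]. Fix the $c_{vb}$ so that the $d\times K$ matrix has norm at most $C_1\sqrt d$ for every $i$.

Now fix $i$. Divide its matrix by $C_1\sqrt d$ to get $\Lambda_1$, and append $d$ columns to form
$$\Lambda=\big(\Lambda_1\ \big|\ (I-\Lambda_1\Lambda_1^{\mathsf T})^{1/2}\big).$$
Then $\Lambda\Lambda^{\mathsf T}=I$.

Gaussian quadrature [13, §3.4] gives a probability law on the zeros of the monic Hermite polynomial $\mathrm{He}_m$ whose moments up to order $2m-1$ are those of a standard normal variable. Its moment of order $2m$ is smaller than the normal one by $m!$. This is because $\mathrm{He}_m^2$ vanishes on the support and has normal mean $m!$.

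Let $\gamma\in\mathbb R^{K+d}$ have independent coordinates. The first $K$ follow this law with $m=s$, and the others follow it with $m=s+1$. Then, deterministically,
$$\|\Lambda\gamma\|_\infty\le\|\gamma\|_2=O(\sqrt d)=O(\sqrt M).$$

Put $\beta=\varepsilon/\sqrt M$. Choose the constant $\varepsilon>0$ so small that $\beta\|\Lambda\gamma\|_\infty\le1/2$ and that Lemma 4.9 applies in dimension $M$ to the real numbers
$$a_h=\beta^h\,\mathbb E(\sqrt{-1}\,g')^h,$$
where $g'$ is standard normal. Let $\eta\in\{\pm1/2\}^N$ consist of independent copies of the resulting vector, one on each *row* $\{x:x_1=a\}$.

Let $G\in\mathcal G_N$ be even. For $b\in\mathbb R^d$, write $\hat b(x)=b_{x_1}$ and put
$$H(b)=\mathbb E_\eta\,G(\beta\hat b+\eta).$$
This polynomial has degree at most $2s$, and its part of degree $2s$ is $\beta^{2s}G_{2s}(\hat b)$. By the choice of $\beta$, we always have $H(\Lambda\gamma)\ge0$.

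Let $g\in\mathbb R^d$ be an independent standard normal vector. For any $h$ distinct tuples in row $a$, where $1\le h\le2s$, the product of the variables $\beta g_a+\eta_x$ has mean
$$\beta^h\,\mathbb E(g_a+\sqrt{-1}\,g')^h=0$$
by rotational symmetry. Different rows are independent, so $\mathbb EH(g)=G(0)$.

If $\gamma$ were standard normal, $\Lambda\gamma$ would have the law of $g$. Every monomial of degree at most $2s$ in $\gamma$ has its normal mean, except for the monomials $\gamma_v^{2s}$ with $v\le K$. Consequently
$$0\le\mathbb EH(\Lambda\gamma)=G(0)-\frac{s!\,\beta^{2s}}{(C_1^2d)^s}\sum_{v=1}^KG_{2s}(u_{A_{v,i}}).$$
The last sum is therefore at most a constant times $N^sG(0)$. By (6), the parts of degree at most $2s-2$ contribute $O(KN^{s-1})G(0)$ to the left side of (7). Since $K\le N$ and $0\le y^{2s}\le1$, this proves (7). ∎

When $j=2$, an algebraic construction gives a longer list.

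**Lemma 4.12.** *If $j=2$, there is an admissible list with $K\ge d^{\lceil s/2\rceil}$.*

*Proof.* Let $Q$ be a power of two with $d\le Q<2d$. Put $\chi(a)=(-1)^{\operatorname{Tr}a}$, where $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ is the trace. Choose $\omega_1,\dots,\omega_{d/2}\in\mathbb F_Q$ so that the pairs $\{\omega_b,\omega_b+1\}$ are disjoint. Identify $[d]$ with $[d/2]\times\{\pm1\}$.

The list is indexed by the $Q^{\lceil s/2\rceil}$ polynomials $\psi\in\mathbb F_Q[T]$ of degree at most $s$ that have only terms of odd degree. Put
$$A_{\psi,1}=\{(b,\chi(\psi(\omega_b^2+\omega_b))):b\in[d/2]\},$$
and let $A_{\psi,2}$ be its complement. Write $u_\psi=2u_{A_{\psi,1}}=-2u_{A_{\psi,2}}$.

Let $\Phi\in\mathbb F_Q[T]$ be uniform among the polynomials of degree at most $2s$. By interpolation, any $2s$ of the signs
$$c_b=\chi(\Phi(\omega_b)),\qquad c_b'=\chi(\Phi(\omega_b+1))$$
are independent and uniform.

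Fix $y$ with $|y|\le y_0:=\varepsilon_0/\sqrt{2M}$. For each $b$, consider the group of $2M$ tuples with $x_1=(b,\pm1)$. On each group, independently of $\Phi$ and of the other groups, take a vector $\eta$ from Lemma 4.9 with $a_h=0$ for odd $h$ and $a_h=-y^h$ for even $h$. For a tuple $x$ with $x_1=(b,\sigma)$, define
$$w_x=\begin{cases}\sigma yc_b&\text{if }c_b=c_b',\\ \sigma\eta_x&\text{if }c_b\ne c_b'.\end{cases}$$
Given $\Phi$, a product of $h$ distinct coordinates in group $b$, where $1\le h\le2s$, has mean
$$\pm y^h(c_b+c_b')/2\quad(h\text{ odd}),\qquad \pm y^hc_bc_b'\quad(h\text{ even}).$$
The sign $\pm$ does not depend on $\Phi$. So the conditional mean of a nonconstant multilinear monomial in $w$ of degree at most $2s$ is a linear combination of nonempty products of at most $2s$ distinct signs. Each such product has mean zero. Hence
$$\mathbb EG(w)=G(0)\qquad\text{for every even }G\in\mathcal G_N.\tag{9}$$

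Next we show that $w$ often equals $yu_\psi$. The additive map $\rho\mapsto\rho^2+\rho$ has kernel $\{0,1\}$. So the group $\mathcal K=\{\rho^2+\rho:\deg\rho\le s\}$ has index $2Q^s$ among the polynomials of degree at most $2s$. Its members take only values of trace zero. Therefore $w=yu_\psi$ whenever $\Phi$ lies in the coset $\psi(T^2+T)+\mathcal K$.

Each coset arises from at most two polynomials $\psi$. To see this, suppose that $\psi(T^2+T)=\rho^2+\rho$, and write
$$\rho(T)=\rho_0(T^2+T)+T\rho_1(T^2+T).$$
The polynomial $\rho^2+\rho$ is invariant under $T\mapsto T+1$. Thus $\rho(T+1)+\rho(T)=\rho_1(T^2+T)$ is the constant $0$ or $1$. It follows that
$$\psi(T)+\rho_1T=\rho_0(T)^2+\rho_0(T).$$
The left side is zero or has odd degree, while the right side is zero or has even degree. Hence $\psi\in\{0,T\}$, and the claim follows by additivity.

Since $G(w)\ge0$, equation (9) now gives
$$0\le\sum_\psi G(yu_\psi)\le4Q^sG(0)\qquad\text{for }|y|\le y_0.$$
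The sum is a polynomial in $y$ of degree at most $2s$. Lagrange interpolation at $2s+1$ equally spaced points of $[-y_0,y_0]$ bounds it on $[-1,1]$ by $O(y_0^{-2s}Q^s)G(0)=O(N^s)G(0)$. This proves (7). ∎

## 5 Proof of Theorems

*Proof of Theorem 3.1.* If $r>r_{cr}$, then $\Pr[X>0]\le\mathbb E[X]=d^n(1-\bar p)^t\to0$. If $r<r_{cr}$, then Lemmas 4.5, 4.7 and 4.8 show that whp $Z([n])>0$, and hence $X>0$. ∎

*Proof of Theorem 3.2.* Take the list of Lemma 4.12 if $p\ge1/2$, and that of Lemma 4.11 otherwise. In both cases $KN^{-js}\ge d^{-\kappa'}/j$. Let $\mu$ be the ensemble given by Lemma 4.10.

We can sample from $\mu$ as follows. A constraint receives each label $(v,i)$ with probability $cN^{-s}$, and is otherwise unlabelled. If its label is $(v,i)$, its forbidden set is drawn from $\nu_{A_{v,i}}$. An unlabelled constraint uses the normalized remainder of $\mu$.

Suppose that some variable is the first variable of $j$ constraints labelled $(v,1),\dots,(v,j)$. The sets $A_{v,i}$ cover $[d]$, so this variable has no admissible value and $X=0$.

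Since $t\to\infty$, a Poisson variable with mean $t/2$ is whp at most $t$. It therefore suffices to find such a variable among that many constraints. The numbers of constraints with a given first variable and a given label are then independent Poisson variables with mean $\rho=ct/(2nN^s)$. Thus
$$\Pr[X>0]\le\exp\{-nK(1-e^{-\rho})^j\}+o(1).$$
The quantity $nK(1-e^{-\rho})^j$ is at least a positive constant times $\min\{n,\ t^jn^{1-j}d^{-\kappa'}\}$, which tends to infinity.

If $\kappa'\alpha\le1$, then $n^{1-1/j}d^{\kappa'/j}=O(n)$. So $t=\lfloor rn\ln d\rfloor$ satisfies the hypothesis for every $r>0$. ∎

**Remark 5.1.** In the cases of Corollary 3.3 with $\alpha<1/\kappa$, the number of constraints in Theorem 3.2 is also optimal in order of magnitude, by the following claim.

**Claim 5.2.** *If $\kappa\alpha<1$ and $t=o(n^{1-1/j}d^{\kappa/j})$, then $\Pr[X>0]\to1$ for every ensemble of strength $\ell$.*

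*Proof.* Here $t/n\le n^{-\varepsilon}$ for some fixed $\varepsilon>0$. By (3), the expected number of trees with $m$ constraints is $O(n(t/n)^m)$. For other connected sets of $m$ constraints it is $O((t/n)^m)$. Hence whp every component is a tree with at most $\lceil1/\varepsilon\rceil$ constraints.

Fewer than $j$ constraints are always satisfiable, because $(j-1)\bar p<1$. By Lemma 4.4, the expected number of unsatisfiable trees with between $j$ and $\lceil1/\varepsilon\rceil$ constraints is $O(n(t/n)^jd^{-\kappa})=o(1)$. ∎

## 6 Conclusions

The domain growth that guarantees an exact phase transition depends on how much independence the relations have. Strength $\ell$ suffices when $\alpha>1/\kappa$. If $p\ge1/2$ or $\ell\le5$, and $\lceil1/p\rceil$ divides $d$, it does not suffice when $\alpha\le1/\kappa$.

In particular, for $p\ge1/2$, no argument that sees the relations only through the joint satisfaction probabilities of at most three assignments can improve the exponent $1/(2k-1)$ of [10]. Arguments that weight solutions according to the relations use more information, and are not covered by this lower bound.

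For $p<1/2$ and $\ell\ge6$ we have not determined the critical exponent exactly. It lies between $1/(jks-1)$ and $1/(jks-\lceil s/2\rceil)$. An extension of Lemma 4.12 to partitions with three or more parts would close this gap.

## References

[1] D. Achlioptas, L. M. Kirousis, E. Kranakis, D. Krizanc, M. Molloy and Y. C. Stamatiou, Random constraint satisfaction: a more accurate picture, *Constraints* 6, 329–344, 2001.

[2] M. Aizenman, J. L. Lebowitz and D. Ruelle, Some rigorous results on the Sherrington–Kirkpatrick spin glass model, *Comm. Math. Phys.* 112, 3–20, 1987.

[3] N. Alon, L. Babai and A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms* 7, 567–583, 1986.

[4] N. Alon and A. Nussboim, $k$-wise independent random graphs, arXiv:0804.1268, 2008.

[5] I. Benjamini, O. Gurel-Gurevich and R. Peled, On $K$-wise independent distributions and Boolean functions, arXiv:1201.3261, 2012.

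[6] I. Caragiannis, N. Gravin and Z. Jiang, On the satisfiability of random 3-SAT formulas with $k$-wise independent clauses, arXiv:2411.03813, 2024.

[7] R. L. Dobrushin, Estimates of semi-invariants for the Ising model at low temperatures, *Amer. Math. Soc. Transl. Ser. 2* 177, 59–81, 1996.

[8] A. Frieze and M. Molloy, The satisfiability threshold for randomly generated binary constraint satisfaction problems, *Random Struct. Algorithms* 28, 323–339, 2006.

[9] R. Kotecký and D. Preiss, Cluster expansion for abstract polymer models, *Comm. Math. Phys.* 103, 491–498, 1986.

[10] J. Liu, K. Xu and G. Zhou, Exact phase transitions of Model RB with slower-growing domains, arXiv:2011.02700, 2020.

[11] R. O'Donnell and Y. Zhao, On closeness to $k$-wise uniformity, arXiv:1806.03569, 2018.

[12] R. Peled, A. Yadin and A. Yehudayoff, The maximal probability that $k$-wise independent bits are all 1, arXiv:0801.0059, 2008.

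[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[15] K. Xu and W. Li, Exact phase transitions in random constraint satisfaction problems, *J. Artificial Intelligence Res.* 12, 93–103, 2000.
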